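\documentclass[12pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[totalwidth=437pt,totalheight=664pt]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{remarks}{\medskip\noindent{\bf Remarks.}\begin{enumerate}}{\end{enumerate}}

\newcommand{\sint}{\mathbin{\vcenter{\hbox{\tiny$\bullet$}}}}
\newcommand{\rr}{\mathbb R}
\newcommand{\A}{\mathscr A}
\newcommand{\B}{\mathscr B}
\newcommand{\CC}{\mathscr C}
\newcommand{\E}{\mathscr E}
\newcommand{\F}{\mathscr F}
\newcommand{\GG}{\mathscr G}
\newcommand{\HH}{\mathscr H}
\newcommand{\K}{\mathscr K}
\newcommand{\M}{\mathscr M}
\newcommand{\til}{\widetilde}
\renewcommand{\epsilon}{\varepsilon}
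\renewcommand{\theta}{\vartheta}

\begin{document}
\title{Myopic power utility portfolios and a characterization\\ of conditionally independent increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kallsen and Muhle-Karbe showed that the myopic portfolio maximizes expected power utility if returns have conditionally independent increments. For positive prices with absolutely continuous characteristics, we prove a converse. Fix a single risk aversion $p\neq1$. Under a well-posedness assumption, the returns have conditionally independent increments if and only if the myopic portfolio is optimal after every deterministic, piecewise constant change of the drift. For bounded portfolio proportions, the assumption only requires a finite maximal expected utility. In a single market, we show that it suffices to condition on one random variable, the accumulated maximal local utility, provided that it is finite and attained. For continuous prices with finite mean-variance tradeoff and no constraints, this weaker condition is necessary and sufficient for myopic optimality at all risk aversions.

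\medskip
Key words: power utility, myopic portfolio, conditionally independent increments, enlargement of filtration, opportunity process
\end{abstract}

\section{Introduction}

Maximizing expected utility from terminal wealth is the basic problem of dynamic portfolio choice. Since the work of Merton \cite{merton}, its solution has been viewed as a sum of two parts. One is the \emph{myopic} portfolio, which is computed from the present local dynamics of the returns. The other is a hedge against future changes of these dynamics. For logarithmic utility the hedge vanishes in general semimartingale models (cf.\ \cite{kk}). For power utility it typically does not (cf.\ \cite{kim}), and one would like to know in which models it does.

Sufficient conditions have been found in increasing generality. They include L\'evy models \cite{kallsen00,nutzlevy} and diffusions with totally unhedgeable coefficients \cite[Chapter 6]{ks}. Kallsen and Muhle-Karbe \cite[Theorem 3.1]{kmk} proved that a solution of the local first-order conditions is optimal whenever the returns have \emph{conditionally independent increments}. This means that their semimartingale characteristics do not change if the whole path of these characteristics is revealed at time zero. Recently, \v{C}ern\'y and Ruf \cite{cr} showed that the existence and the integrability of the local optimizer need not be assumed in this theorem; they retain conditional independence. For continuous prices there are also conditions on the terminal mean-variance tradeoff alone, see \cite{dh,mt03,mt08}. In a general model, the Bellman equation of Nutz \cite{nutzbellman} describes the optimal portfolio in terms of the opportunity process. This process is part of the solution, however, so the equation is not a condition on the model.

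In this paper we identify exactly what conditional independence means for the investor. Our main result is Theorem \ref{t:main}: under a well-posedness assumption, and for any one fixed risk aversion $p\ne1$, \emph{the returns have conditionally independent increments if and only if the myopic portfolio is optimal after every deterministic, piecewise constant change of the drift}. Such a change can be read as a change of dividend yields. The theorem allows for several assets, jumps, convex constraints and an arbitrary filtration. If $p>1$ and the portfolio proportions are bounded, the well-posedness assumption holds automatically. A remark following \cite[Theorem 3.1]{kmk} suggests, without proof, that myopia requires conditional independence. For a single market this is not so. Theorem \ref{t:scalar} obtains optimality and the value formula of \cite{kmk,cr} when just one real random variable, rather than the path of the characteristics, can be revealed without changing the dynamics. For continuous prices without constraints, this hypothesis is also necessary if myopia is to be optimal for all $p$.

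The sufficiency proof adapts the conditioning argument of \cite{kmk}. For the converse, we first vary the drift before a deterministic time and show that this forces the opportunity process to be orthogonal to the returns. Rapid switching between drifts then extends the orthogonality to all functions of the characteristics. These devices are relatives of the needle variations and chattering controls of optimal control. The closest probabilistic result known to us is due to Vostrikova and Yor \cite{vy}, who characterize the continuous martingales of Ocone \cite{ocone} through measure changes with deterministic integrands. Section 2 contains the setup, Section 3 the two theorems and Section 4 examples. The appendix provides a martingale criterion and shows that the local optimization problem determines the characteristics.

Our notation follows \cite{js}. We write $L(X)$ for the predictable $X$-integrable processes, $\eta\sint X$ for the stochastic integral and $\E(X)$ for the stochastic exponential. Statements about local characteristics hold up to a $dP\otimes dt$-null set.

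\section{Setup}

Let $(\Omega,\F,\mathbf F=(\F_t)_{t\in[0,T]},P)$ satisfy the usual conditions, with $T<\infty$. Discounted prices are given by $S^i=S_0^i\E(X^i)$, where the \emph{return process} $X$ is an $\rr^d$-valued semimartingale with $X_0=0$ and $\Delta X^i>-1$. As in \cite{kmk}, we assume throughout that the characteristics of $X$ relative to $h(x)=x1_{\{|x|\le1\}}$ are absolutely continuous in time. Their densities $(b,c,K)$ are the \emph{local characteristics}. We denote the jump measure of $X$ by $\mu$ and its compensator by $\nu(dt,dx)=K_t(dx)dt$. All L\'evy measures below are carried by $(-1,\infty)^d$.

The investor has initial wealth $1$ and utility function $u(x)=x^{1-p}/(1-p)$ with $p\in(0,\infty)\setminus\{1\}$. We fix a closed convex set $\CC\subset\rr^d$ containing the simplex $\Sigma=\{\eta\in\rr_+^d:\sum_i\eta^i\le1\}$. A \emph{portfolio} is a $\CC$-valued $\eta\in L(X)$ with $\eta^\top\Delta X>-1$. It lists the proportions of wealth held in the assets and generates the wealth $V(\eta)=\E(\eta\sint X)$. It is \emph{optimal} if it maximizes $E(u(V_T(\eta)))$.

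For $\CC=\rr^d$, an optimal portfolio is also optimal among all nonnegative wealth processes $V=1+\varphi\sint S$, which is the class used in \cite{kmk}. Indeed, $(1-\epsilon)V+\epsilon$ is generated by a portfolio, and its utility is at least $(1-\epsilon)^{1-p}u(V_T)$.

\subsection*{The local problem}

Put $U(y)=u(1+y)-u(1)$. Given a L\'evy triplet $(b,c,K)$, let
$$\A:=\{\eta\in\CC: K(\{x:1+\eta^\top x\le0\})=0\}.$$
This convex set contains $\Sigma$, so its interior $\A^\circ$ is nonempty. For $\eta,\pi\in\A$ and $\theta\in\rr^d$ define
\begin{align*}
g(\eta)&:=\eta^\top b-\frac p2\eta^\top c\eta+\int\big(U(\eta^\top x)-\eta^\top h(x)\big)K(dx),\\
g'(\pi;\eta)&:=(\eta-\pi)^\top(b-pc\pi)+\int(\eta-\pi)^\top\Big(\frac{x}{(1+\pi^\top x)^p}-h(x)\Big)K(dx),\\
\gamma(\theta)&:=\sup_{\eta\in\A}\big(g(\eta)+\theta^\top\eta\big)\in[0,\infty].
\end{align*}
The \emph{local utility} $g$ is concave. It may take the value $-\infty$ if $p>1$ and $+\infty$ if $p<1$. We say that $g'(\pi;\eta)$ \emph{exists} if its integral converges absolutely. The following facts are essentially known (cf.\ \cite{nutzlevy,cr}).

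\begin{lemma}\label{l:local}
\begin{enumerate}
\item The supremum $\gamma(\theta)$ may be taken over the rational points of $\A$.
\item A point $\pi\in\A$ satisfies $g(\pi)=\gamma(0)<\infty$ if and only if $g'(\pi;\eta)$ exists and is nonpositive for all $\eta\in\A$. It suffices to check rational $\eta$.
\item If $\gamma$ is finite near $\theta$, then the maximizers of $g(\eta)+\theta^\top\eta$ over $\A$ form the nonempty compact set $\partial\gamma(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $\eta\in\A^\circ$, then $(1+\epsilon)\eta$ and $\eta\pm\epsilon e_i$ belong to $\A$ for small $\epsilon$. Hence there is $\delta>0$, locally uniform in $\eta$, with
\begin{equation}\label{e:interior}
1+\eta^\top x\ge\delta(1+|x|)\quad\text{for $K$-almost all }x.
\end{equation}
If $p<1$ and $\int_{\{|x|>1\}}|x|^{1-p}K(dx)=\infty$, it follows that $g=\infty$ on $\A^\circ$. Otherwise $g$ is finite, hence continuous, on $\A^\circ$, and concavity gives the claim.

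2. Suppose $g(\pi)=\gamma(0)<\infty$. The functions
$$\epsilon^{-1}\big(U(\pi^\top x+\epsilon(\eta-\pi)^\top x)-U(\pi^\top x)\big)-(\eta-\pi)^\top h(x)$$
increase as $\epsilon\downarrow0$. They are $K$-integrable for $\epsilon\le1/2$, because $g\le g(\pi)$ and $1+\pi^\top x+\epsilon(\eta-\pi)^\top x\ge(1+\pi^\top x)/2$. By monotone convergence, $g'(\pi;\eta)$ exists and is nonpositive. Conversely, the existence of $g'(\pi;0)$ implies that $g(\pi)$ is finite. Now use $g(\eta)\le g(\pi)+g'(\pi;\eta)$ and Part 1.

3. Extend $g$ by the same formula to $\{\eta\in\CC:K(\{1+\eta^\top x<0\})=0\}$, with $U(-1):=\lim_{y\downarrow-1}U(y)$, and by $-\infty$ elsewhere. This does not change $\gamma$. The extension is concave and, by Fatou's lemma, upper semicontinuous. For the extension, the claim follows from \cite[Theorems 23.4 and 23.5]{rock}. A maximizer $\pi$ cannot satisfy $K(\{1+\pi^\top x=0\})>0$. For $p>1$ this would give $g(\pi)=-\infty$, and for $p<1$ the argument in Part 2 would give the directional derivative $+\infty$ towards $0$.
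\end{proof}

We now apply these definitions to the local characteristics of $X$. By Part 1 of the lemma, $\gamma(\theta)$ is a predictable process. We set
$$\Gamma_t:=\int_0^t\gamma_s(0)ds,\qquad D_t:=e^{(1-p)\Gamma_t}.$$
A $\CC$-valued predictable process $\pi$ is called \emph{myopic} if $\pi\in\A$ and $g(\pi)=\gamma(0)$. In the next lemma, the integrability argument is that of \cite[Theorem 4.5]{cr}, and the supermartingale is the one used in \cite{kmk}.

\begin{lemma}\label{l:myopic}
Let $\pi$ be myopic and $\Gamma_T<\infty$ a.s. Then $\pi$ is a portfolio, and $V:=V(\pi)$ does not depend on the choice of $\pi$. With $H=(1-p)\pi$ and $W(x)=(1+\pi^\top x)^{1-p}$ we have
\begin{gather}
Z:=V^{1-p}/D=\E\big(H\sint X^c+(W-1)*(\mu-\nu)\big),\label{e:Z}\\
H^\top cH+\int(\sqrt W-1)^2dK\le C_p\gamma(0),\label{e:hell}
\end{gather}
where $C_p$ depends only on $p$. For every portfolio $\eta$, the process $ZV(\eta)/V$ is a supermartingale.
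\end{lemma}

\begin{proof}
With $\psi(y)=U(y)-y(1+y)^{-p}$, Lemma \ref{l:local} gives
$$\gamma(0)\ge g(\pi)+g'(\pi;0)=\frac p2\pi^\top c\pi+\int\psi(\pi^\top x)K(dx).$$
The function $\psi$ is positive for $y\neq0$. It is of exact order $y^2$ at $0$, $(1+y)^{-p}$ at $-1$, and $1\vee y^{1-p}$ at infinity. So a multiple of $\psi$ dominates
$$(y^2\wedge1)+|U(y)-y1_{\{|y|\le1\}}|+\big((1+y)^{(1-p)/2}-1\big)^2.$$
This proves \eqref{e:hell}. Together with $g(\pi)=\gamma(0)$, it also shows that
$$\pi^\top c\pi+\int(|\pi^\top x|^2\wedge1)K(dx)+\Big|\pi^\top b+\int\big(\pi^\top x1_{\{|\pi^\top x|\le1\}}-\pi^\top h(x)\big)K(dx)\Big|$$
is at most a multiple of $\gamma(0)$. Hence $\pi\in L(X)$ by \cite[III.6.30]{js}. By strict concavity, the difference $e$ of two myopic processes satisfies $ce=0$ and $K(\{e^\top x\ne0\})=0$, and then also $e^\top b=0$. Thus $e\sint X=0$.

By It\^o's formula, the stochastic logarithm of $V^{1-p}$ has continuous martingale part $H\sint X^c$, jumps $W(\Delta X)-1$ and drift rate $(1-p)g(\pi)$. This is \eqref{e:Z}. Likewise, $ZV(\eta)/V$ has drift rate $(ZV(\eta)/V)_-\,g'(\pi;\eta)\le0$. Being positive and starting at $1$, it is a supermartingale by \cite[Proposition 3.1]{kallsen04}.
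\end{proof}

\subsection*{Neutral information}

Let $\K$ be the completed $\sigma$-field generated by the paths of the characteristics of $X$. Differentiation in $t$ shows that $(b,c,K)$ has a $\K\otimes\B([0,T])$-measurable version.

\begin{definition}\label{d:neutral}
A $\sigma$-field $\HH\subset\F$ is \emph{neutral} if $X$ is a semimartingale with local characteristics $(b,c,K)$ in the smallest right-continuous filtration $\mathbf G\supset\mathbf F$ with $\HH\subset\GG_0$. We say that $X$ has \emph{conditionally independent increments} if $\K$ is neutral.
\end{definition}

Suppose that $X$ keeps its characteristics in a larger filtration or under an equivalent measure. Then $\eta\sint X$, $H\sint X^c$ and $W*(\mu-\nu)$ remain defined and unchanged for $\mathbf F$-predictable integrands. This is because the integrability conditions involve only the characteristics, and the integrals are limits in probability of the same approximations. We use this fact repeatedly.

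Let $\M$ be the set of bounded martingales of the form $H\sint X^c+W*(\mu-\nu)$. We call $\xi\in L^1$ \emph{neutral} if $E(\xi M_T)=0$ for all $M\in\M$. The neutral random variables form a closed subspace of $L^1$.

\begin{lemma}\label{l:neutral}
A $\sigma$-field $\HH$ is neutral if and only if $1_A$ is neutral for every $A\in\HH$.
\end{lemma}

\begin{proof}
If $\HH$ is neutral, each $M\in\M$ is a $\mathbf G$-martingale, so $E(M_T|\GG_0)=0$. For the converse, let $M\in\M$, $s<t$ and $A'\in\F_s$. Then $1_{A'\times(s,t]}\sint M\in\M$, so $E(1_A1_{A'}(M_t-M_s))=0$ for $A\in\HH$. By a monotone class argument and right-continuity, $M$ is a $\mathbf G$-martingale. Let $\Psi$ be the L\'evy exponent of $(b,c,K)$. After localization, the real and imaginary parts of
$$e^{iz^\top X}-1-\int_0^\cdot e^{iz^\top X_{t-}}\Psi_t(z)dt,\qquad z\in\rr^d,$$
belong to $\M$. They are therefore local $\mathbf G$-martingales, and \cite[II.2.42]{js} yields the claim.
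\end{proof}

In particular, sub-$\sigma$-fields of neutral $\sigma$-fields are neutral. Assumption 2.2 of \cite{kmk} asks for a neutral enlargement by a factor process such that $\K\subset\GG_0$. It is thus equivalent to the neutrality of $\K$.

Next, let $N$ be a special semimartingale with $N,N_->0$ and $E(N_0)<\infty$. By the Kunita--Watanabe inequality, $\langle N^c,X^c\rangle=\int_0^\cdot N_{t-}a_tdt$ for a predictable $\rr^d$-valued process $a$. The random measure $(N/N_-)\mu$ has a compensator $w\nu$ with a predictable function $w>0$. The process $\sum|\Delta N/N_-|(|\Delta X|\wedge1)$ is finite by the Cauchy--Schwarz inequality, and locally integrable because $N$ is special. Hence $(|w-1|(|x|\wedge1))*\nu_T<\infty$, and
\begin{equation}\label{e:tilt}
\Big(b+a+\int h(w-1)dK,\ c,\ wK\Big)
\end{equation}
is a L\'evy triplet with the same set $\A$. We call it the triplet \emph{tilted by $N$}. If it equals $(b,c,K)$, that is, if $a=0$ and $w=1$, we say that $N$ is \emph{orthogonal to $X$}.

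\begin{lemma}\label{l:orth}
If $N$ is orthogonal to $X$, then $[N,M]$ is a local martingale for every local martingale $M=H\sint X^c+W*(\mu-\nu)$.
\end{lemma}

\begin{proof}
We have $[N,M]=(\Delta N\,W)*\mu$. The part where $|W|\le1$ has locally integrable variation, since its jumps are bounded by $|\Delta N|$. The variation of the rest is at most $((N+N_-)|W|1_{\{|W|>1\}})*\mu$, which has the finite compensator $(2N_-|W|1_{\{|W|>1\}})*\nu$. For $W^n=W1_{\{|W|\le n,|x|>1/n\}}$, the compensator of $(\Delta N\,W^n)*\mu$ is $(N_-(w-1)W^n)*\nu=0$. Dominated convergence completes the proof.
\end{proof}

\subsection*{Changes of the drift}

For a bounded predictable $\rr^d$-valued process $\theta$, consider the market with returns
$$X^\theta:=X+\int_0^\cdot\theta_tdt.$$
Its maximal local utility at time $t$ is $\gamma_t(\theta_t)$. By a \emph{step function} we mean a deterministic $\theta$ that is constant on each member of a finite partition of $[0,T]$ into intervals. The following assumption is needed for Theorem \ref{t:main}, but not for Theorem \ref{t:scalar}.

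\begin{assumption}\label{a:well}
The set $\Theta\subset\rr^d$ is an open convex neighbourhood of $0$ with the following properties.
\begin{enumerate}
\item $\int_0^T\gamma_t(\theta)dt<\infty$ a.s.\ for every $\theta\in\Theta$.
\item For almost every $(\omega,t)$ there is some $\theta\in\Theta$ for which $g(\eta)+\theta^\top\eta$ has a maximizer in $\A^\circ$.
\item If $p<1$, then for every finite $F\subset\Theta$ the maximal expected utility in the market $X^\theta$ is bounded uniformly over all predictable $F$-valued $\theta$.
\end{enumerate}
\end{assumption}

Conditions 1 and 3 express that the perturbed problems are well posed. Condition 2 says that the drift changes are large enough to move the investor off the boundary of $\A$. For $\Theta=\rr^d$ it follows from Condition 1, since $g$ then has a supergradient at every point of $\A^\circ$.

Under Condition 1, convexity shows that $\gamma$ is finite on all of $\Theta$ outside a single null set. For $\theta\in\Theta$, the support function of $\partial\gamma(\theta)$ is a directional derivative of $\gamma$ and hence predictable. We can therefore fix a predictable selection $\pi(\theta)\in\partial\gamma(\theta)$. The subgradient inequality gives $\pm\epsilon\pi^i(\theta)\le\gamma(\theta\pm\epsilon e_i)$, so
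\begin{equation}\label{e:L1}
\int_0^T|\pi_t(\theta)|dt<\infty\quad\text{a.s.}
\end{equation}
If $\theta$ is predictable and takes finitely many values in $\Theta$, then $\pi^\theta_t:=\pi_t(\theta_t)$ is a myopic portfolio for $X^\theta$ by Lemmas \ref{l:local} and \ref{l:myopic}. By \eqref{e:L1}, it is also a portfolio in each of the other perturbed markets.

\begin{lemma}\label{l:verify}
Assumption \ref{a:well} holds with $\Theta=\rr^d$ in each of the following cases.
\begin{enumerate}
\item[(a)] The sets $\A$ are bounded by a constant, and the maximal expected utility for $X$ is finite. The latter is automatic for $p>1$.
\item[(b)] $p>1$, $c$ is invertible, and $\int_0^T(b_t^\top c_t^{-1}b_t+\operatorname{tr}c_t^{-1})dt<\infty$ a.s.
\end{enumerate}
If $X$ is continuous and $\CC=\rr^d$ in case (b), it holds with every open convex $\Theta\ni0$.
\end{lemma}

\begin{proof}
Since $U(y)\le y$, the set $\{|x|\le1\}$ contributes a nonpositive amount to the integral in $g$. For $p>1$ the rest is at most $K(\{|x|>1\})/(p-1)$, which gives Condition 1 in both cases.

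Let $p<1$ in case (a). A bounded change of the drift multiplies wealth by a bounded factor, so Condition 3 holds. For the barycentre $\eta$ of $\Sigma$, the expectation of $V_\tau(\eta)^{1-p}$ is finite for all stopping times $\tau$. Hence $V(\eta)^{1-p}$ is special. As \eqref{e:interior} holds for this $\eta$ with a deterministic $\delta$, we obtain $(|x|^{1-p}1_{\{|x|>1\}})*\nu_T<\infty$ and thus Condition 1.

For the last statement, note that $\A=\rr^d$, so that every maximizer is interior.
\end{proof}

Case (a) includes the long-only investor, $\CC=\Sigma$. It also includes the unconstrained investor if $K$ has support $[-1,\infty)^d$, because then $\A=\Sigma$.

\section{Optimal portfolios}

We begin with a single market. Here it is enough to condition on $\Gamma_T$.

\begin{theorem}\label{t:scalar}
Let $\pi$ be myopic and $\Gamma_T<\infty$ a.s. If $\sigma(\Gamma_T)$ is neutral, then $\pi$ is an optimal portfolio and
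$$E(u(V_T(\pi)))=\frac{1}{1-p}E\big(e^{(1-p)\Gamma_T}\big),$$
where both sides may be infinite for $p<1$.
\end{theorem}

\begin{proof}
Let $\mathbf G$ be the enlargement of $\mathbf F$ by $\sigma(\Gamma_T)$. Lemma \ref{l:myopic} applies in both filtrations and yields the same $V$ and $Z$. As $\Gamma_T$ is $\GG_0$-measurable, \eqref{e:hell} and Lemma \ref{l:ui} show that $Z$ is a $\mathbf G$-martingale. For a portfolio $\eta$, put $R=V(\eta)/V$. Then $ZR$ is a $\mathbf G$-supermartingale, and concavity gives
$$u(V_T(\eta))=D_TZ_Tu(R_T)\le D_TZ_T\big(u(1)+R_T-1\big).$$
Hence $E(u(V_T(\eta))|\GG_0)\le u(1)D_T$, with equality for $\eta=\pi$. Since $u$ has constant sign, we may take expectations.
\end{proof}

Full conditional independence turns out to be what makes this conclusion stable under changes of the drift.

\begin{theorem}\label{t:main}
Fix $p\in(0,\infty)\setminus\{1\}$ and suppose that Assumption \ref{a:well} holds. Then the following are equivalent.
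\begin{enumerate}
\item $X$ has conditionally independent increments.
\item For every $\Theta$-valued step function $\theta$, the myopic portfolio $\pi^\theta$ is optimal in the market $X^\theta$.
\end{enumerate}
In this case, the maximal expected utility in the market $X^\theta$ equals
$$\frac1{1-p}E\Big(\exp\Big((1-p)\int_0^T\gamma_t(\theta_t)dt\Big)\Big).$$
\end{theorem}

\begin{proof}
If $\K$ is neutral for $X$, it is neutral for $X^\theta$. Since $\int_0^T\gamma_t(\theta_t)dt$ is $\K$-measurable, Theorem \ref{t:scalar} yields Statement 2 and the formula for the value.

From now on, assume Statement 2. We write $V^\theta(\eta)=\E(\eta\sint X^\theta)$, and $V^\theta,D^\theta,Z^\theta$ for the processes of Lemma \ref{l:myopic} associated with $X^\theta$ and $\pi^\theta$.

\medskip
\emph{Step 1: Consequences of optimality.} Let $\theta$ be a $\Theta$-valued step function. The maximal expected utility for $X^\theta$ is finite, by Condition 3 if $p<1$ and because it lies in $[u(1),0]$ if $p>1$. Convex combinations of wealth processes are wealth processes, as $\CC$ is convex. Differentiating the expected utility along such a combination, by monotone convergence, gives $E((V_T^\theta)^{1-p}(R_T-1))\le0$ for every portfolio $\eta$ and $R=V^\theta(\eta)/V^\theta$. We apply this to portfolios that switch from $\pi^\theta$ to $\eta$ at a stopping time $\sigma$ on a set in $\F_\sigma$, and obtain
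\begin{equation}\label{e:foc}
E\big((V_T^\theta)^{1-p}(R_T/R_\sigma-1)\,\big|\,\F_\sigma\big)\le0.
\end{equation}
Let $L^\theta$ be the c\`adl\`ag version of
$$L^\theta_t:=E\big((V^\theta_T/V^\theta_t)^{1-p}\,\big|\,\F_t\big).$$
This is the opportunity process of \cite{nutzopp}. By \eqref{e:foc} and concavity,
\begin{equation}\label{e:condopt}
E\big(u(V_T^\theta(\eta)/V_\sigma^\theta(\eta))\,\big|\,\F_\sigma\big)\le L_\sigma^\theta/(1-p).
\end{equation}
Taking $\eta=\pi^\theta1_{(t,T]}$ and $\sigma=s\le t$ shows that $L^\theta/(1-p)$ is a supermartingale, and that $L^\theta\le1$ if $p>1$. In particular, $L^\theta$ is special. Moreover $L^\theta,L^\theta_->0$, because $L^\theta(V^\theta)^{1-p}$ is a strictly positive martingale.

We claim that for finite $F\subset\Theta$,
\begin{equation}\label{e:UI}
\{(V_T^\theta)^{1-p}:\theta\text{ predictable and $F$-valued}\}\quad\text{is uniformly integrable.}
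\end{equation}
If $p>1$, then $D^\theta\le1$. Lemma \ref{l:myopic} with $\eta=0$ gives $E((V^\theta_T)^{-p})\le1$, so the family is bounded in $L^{p/(p-1)}$. If $p<1$, choose $r\in(0,1)$ with $F/r\subset\Theta$. Then
\begin{equation}\label{e:geo}
V^\theta=V^0(\pi^\theta)^{1-r}\,V^{\theta/r}(\pi^\theta)^{r}.
\end{equation}
We use H\"older's inequality twice, first with Condition 3 and then with \eqref{e:foc} for the market $X^0$. For $A\in\F$ this gives
$$E\big(1_A(V_T^\theta)^{1-p}\big)\le C\,E\big(1_AV_T^0(\pi^\theta)^{1-p}\big)^{1-r}\le C'\,E\big(1_A(V_T^0)^{1-p}\big)^{p(1-r)},$$
with constants independent of $\theta$ and $A$. This proves \eqref{e:UI}.

\medskip
\emph{Step 2: Changing the drift before a given time.} Fix a $\Theta$-valued step function $\theta$ and a vector $\theta'\in\Theta$. Put
$$L=L^\theta,\qquad\pi'=\pi(\theta'),\qquad Y=L\,(V^{\theta'})^{1-p}.$$
For a stopping time $\sigma$, let $\theta[\sigma]=\theta'1_{[0,\sigma]}+\theta1_{(\sigma,T]}$. Then $Y_\sigma=E((V_T^{\theta[\sigma]})^{1-p}|\F_\sigma)$. By \eqref{e:UI}, the semimartingale $Y$ is of class (D). It is therefore special, and so locally in $\mathcal H^1$.

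Let $\eta$ be a portfolio for $X^{\theta'}$ such that $e:=\eta-\pi'$ is bounded. Set
$$R=V^{\theta'}(\eta)/V^{\theta'},\qquad J=YR-Y_0-R_-\sint Y=Y_-\sint R+[Y,R].$$
For deterministic $t$, the drift $\theta[t]$ is a step function. We may thus apply \eqref{e:foc} in the market $X^{\theta[t]}$ to the portfolio that follows $\eta$ until $t$ and $\pi^\theta$ afterwards. This yields
\begin{equation}\label{e:onestep}
E\big(Y_t(R_t-R_s)\,\big|\,\F_s\big)\le0,\qquad s<t.
\end{equation}
Let $\tau$ be a stopping time such that $Y^\tau\in\mathcal H^1$ and $R,|J|\le m$ on $[0,\tau)$ for a constant $m$. There is a localizing sequence of such times. We show that
\begin{equation}\label{e:J}
J_\tau\in L^1\quad\text{and}\quad E(J_\tau)\le0.
\end{equation}
Replacing $\eta$ by $\pi'$ after $\tau$, we may assume $R=R^\tau$. Let $t_k=kT/n$, let $\tau_n$ be the smallest $t_k\ge\tau$, and put $R^{(n)}=\sum_kR_{t_{k-1}}1_{\{t_{k-1}<\tau\}}1_{(t_{k-1},t_k]}$. Summation by parts gives
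$$\sum_{k=1}^n1_{\{t_{k-1}<\tau\}}Y_{t_k}(R_{t_k}-R_{t_{k-1}})=Y_{\tau_n}R_\tau-Y_0-R^{(n)}\sint Y_{\tau_n}.$$
The left-hand side has nonpositive expectation by \eqref{e:onestep}. We have $R^{(n)}\to R_-$ boundedly on $(0,\tau]$, and
$$|R^{(n)}\sint Y_{\tau_n}-R^{(n)}\sint Y_\tau|\le m|Y_{\tau_n}-Y_\tau|\to0\quad\text{in }L^1,$$
since $Y$ is right-continuous and of class (D). Hence $R^{(n)}\sint Y_{\tau_n}\to R_-\sint Y_\tau$ in $L^1$. Fatou's lemma, applied to $Y_{\tau_n}R_\tau\ge0$, now gives \eqref{e:J}. In particular $\sup_{t\le\tau}|J_t|$ is integrable, and $J$ is special.

\medskip
\emph{Step 3: The tilted local problem has the same solution.} Let $(\til b,c,wK)$ be the triplet \eqref{e:tilt} tilted by $L$, and mark the associated functions with a tilde. By It\^o's formula, $(Y_-R_-)^{-1}\sint J$ equals
$$e\sint X^{\theta'}+\int_0^\cdot e^\top(a-pc\pi')dt+\sum e^\top\Delta X\Big(\frac{L}{L_-}(1+\pi'^\top\Delta X)^{-p}-1\Big).$$
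Up to a local martingale, this is
\begin{align*}
\int_0^\cdot e^\top(b+\theta'+a-pc\pi')dt&+\sum\frac{\Delta L}{L_-}e^\top h(\Delta X)\\
&+\sum\frac{L}{L_-}e^\top\Big(\frac{\Delta X}{(1+\pi'^\top\Delta X)^p}-h(\Delta X)\Big).
\end{align*}
The first sum has locally integrable variation because $L$ is special. So does the second, because $J$ is special. Compensating both, we see that $\til g'(\pi';\eta)$ exists and that $J$ has drift rate
$$Y_-R_-\,\Phi(\eta),\qquad\text{where }\Phi(\eta):=\til g'(\pi';\eta)+(\eta-\pi')^\top\theta'.$$
For rational $\zeta\in\rr^d$ and $k\in\mathbb N$, take $\eta=\zeta$ on $\{\zeta\in\A,|\pi'|\le k\}$ and $\eta=\pi'$ elsewhere. It follows that $\Phi(\zeta)$ exists on $\{\zeta\in\A\}$. Next, take $\eta=\zeta$ only on $\{\zeta\in\A,|\pi'|\le k,\Phi(\zeta)>0\}$. Then $J^\tau$ is a submartingale, and \eqref{e:J} shows that this set is null. By Lemma \ref{l:local}(2) for the triplet $(\til b+\theta',c,wK)$, we conclude that
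\begin{equation}\label{e:same}
\til g(\pi(\theta'))+\theta'^\top\pi(\theta')=\til\gamma(\theta')<\infty.
\end{equation}

\medskip
\emph{Step 4: The opportunity process is orthogonal to $X$.} The tilted triplet depends on $\theta$ but not on $\theta'$. Outside one null set, \eqref{e:same} holds for all rational $\theta'\in\Theta$. The convex functions $\gamma$ and $\til\gamma$ are then finite on $\Theta$ and have a common subgradient at each rational point. Subgradients converge to the gradient when their base points approach a point of differentiability \cite[Corollary 24.5.1]{rock}. So $\nabla\gamma=\nabla\til\gamma$ almost everywhere on $\Theta$, and the locally Lipschitz function $\til\gamma-\gamma$ is constant there. By Condition 2 and Lemma \ref{l:ident}, the tilted triplet equals $(b,c,K)$.

Thus $L^\theta$ is orthogonal to $X$. So is
$$N^\theta:=L^\theta D^\theta,$$
because $D^\theta$ is continuous and of finite variation. The product $N^\theta Z^\theta=L^\theta(V^\theta)^{1-p}$ is a martingale, and $[N^\theta,Z^\theta]$ is a local martingale by Lemma \ref{l:orth}. Integration by parts shows that $Z^\theta_-\sint N^\theta$, and hence $N^\theta$, is a local martingale.

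\medskip
\emph{Step 5: A common change of measure.} Put $Z=1$ if $p>1$ and $Z=Z^0$ if $p<1$. By Lemma \ref{l:orth}, $N^\theta Z$ is a positive local martingale for every $\Theta$-valued step function $\theta$. We claim that for finite $F\subset\Theta$ the family
\begin{equation}\label{e:UI2}
\{N_\sigma^\theta Z_\sigma:\ \sigma\text{ a stopping time},\ \theta\text{ an $F$-valued step function}\}
\end{equation}
is uniformly integrable. For $p>1$ it is bounded by $1$. For $p<1$, \eqref{e:geo}, \eqref{e:condopt} and H\"older's inequality give $L^\theta\le(L^0)^{1-r}(L^{\theta/r})^r$. The same inequality holds for $D^\theta$, as $\gamma$ is convex. Therefore
$$N_\sigma^\theta Z_\sigma\le(N_\sigma^0Z_\sigma)^{1-r}(N_\sigma^{\theta/r}Z_\sigma)^r.$$
Here $N^0Z$ is a martingale, and $E(N_\sigma^{\theta/r}Z_\sigma)\le E(L_0^{\theta/r})$ is bounded by Condition 3. The claim follows from H\"older's inequality.

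Consequently, $N^\theta Z/E(L^\theta_0)$ is the density process of a probability measure $Q^\theta\sim P$. Since $N^\theta$ is orthogonal to $X$ and $Z/Z_-$ is a predictable function of $\Delta X$, tilting by $N^\theta Z$ and tilting by $Z$ give the same triplet. By Girsanov's theorem \cite[III.3.24]{js}, $X$ has the same characteristics under all $Q^\theta$. These measures therefore share the same class $\M$. Writing $Q=Q^0$, we conclude that $dQ^\theta/dQ$, and hence
\begin{equation}\label{e:ratio}
\frac{D_T^\theta}{D_T^0}=\exp\Big((1-p)\int_0^T\big(\gamma_t(\theta_t)-\gamma_t(0)\big)dt\Big),
\end{equation}
is neutral under $Q$.

\medskip
\emph{Step 6: Rapid switching.} Fix $\theta_1,\dots,\theta_m\in\Theta$ and $s_1,\dots,s_m\in[0,T]$. Define $\xi=(\xi^1,\dots,\xi^m)$ by
$$\xi^j=(1-p)\int_0^{s_j}\big(\gamma_t(\theta_j)-\gamma_t(0)\big)dt.$$
Let $\lambda\in\rr_+^m$ with $\sum_j\lambda^j\le1$. Divide each interval $((k-1)T/n,kT/n]$ into consecutive pieces of relative lengths $\lambda^1,\dots,\lambda^m,1-\sum_j\lambda^j$. Let $\theta^{(n)}$ equal $\theta_j1_{[0,s_j]}$ on the $j$-th piece and $0$ on the last one. The indicator of the union of the $j$-th pieces converges to $\lambda^j$ in the weak-$*$ topology of $L^\infty([0,T])$. By Condition 1, the variables \eqref{e:ratio} for $\theta=\theta^{(n)}$ therefore converge to $e^{\lambda^\top\xi}$ almost surely. By \eqref{e:UI2} with $\sigma=T$, they also converge in $L^1(Q)$. Thus $e^{\lambda^\top\xi}$ is neutral under $Q$.

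Let $M$ belong to the class $\M$ under $Q$. The signed measure $A\mapsto E_Q(M_T1_{\{\xi\in A\}})$ on $\rr^m$ has a Laplace transform that converges absolutely and vanishes on a set with nonempty interior. So this measure is zero. By a monotone class argument and Lemma \ref{l:neutral}, the completed $\sigma$-field $\HH$ generated by all such $\xi$ is neutral under $Q$.

Since $p\neq1$, differentiation in $s_j$ shows that $\gamma(\theta)-\gamma(0)$ has an $\HH\otimes\B([0,T])$-measurable version for every $\theta\in\Theta$. By Lemma \ref{l:ident}, so does $(b,c,K)$. Hence $\K\subset\HH$, and $\K$ is neutral under $Q$.

\medskip
\emph{Step 7: Return to $P$.} Let $\mathbf G$ be the enlargement of $\mathbf F$ by $\K$. Write $Z$ in the form \eqref{e:Z}, with $H=0$ and $W=1$ if $p>1$. Under $Q$, and in both filtrations, $X$ has local characteristics $(b+cH+\int h(W-1)dK,\ c,\ WK)$, and
$$1/Z=\E\big(-H\sint X^{c,Q}+(1/W-1)*(\mu-W\nu)\big).$$
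Note that $(\sqrt{1/W}-1)^2W=(\sqrt W-1)^2$ and that $\Gamma_T$ is $\GG_0$-measurable. By \eqref{e:hell} and Lemma \ref{l:ui}, $1/Z$ is a $\mathbf G$-martingale under $Q$. As $D_T^0$ is $\GG_0$-measurable too, the $\mathbf G$-density process of $P$ with respect to $Q$ is $E(L_0^0)/(D_T^0Z)$. Girsanov's theorem shows that $X$ is a $\mathbf G$-semimartingale with local characteristics $(b,c,K)$ under $P$. So $\K$ is neutral.
\end{proof}

\begin{remarks}
\item Theorem \ref{t:scalar} contains the optimality statement and the value formula of \cite[Theorem 3.1]{kmk}. By Lemma \ref{l:local}, Conditions 1--3 there imply that $\pi$ is myopic. Condition 4 means $\Gamma_T<\infty$, and $\sigma(\Gamma_T)\subset\K$. The same applies to the version in \cite[Section 5]{cr}. We do not assume an equivalent martingale measure.
\item For logarithmic utility the myopic portfolio is optimal regardless of any independence, so the converse fails. In the proof, the exponent in \eqref{e:ratio} would vanish.
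\item The random drifts in Condition 3 of Assumption \ref{a:well} serve only to show that $Y$ is of class (D). Optimality is required for deterministic drifts alone. For $p<1$ and unbounded portfolios, we do not know whether Condition 3 can be restricted to deterministic drifts as well.
\end{remarks}

For continuous prices, arbitrarily small changes of the drift detect a failure of conditional independence.

\begin{cor}\label{c:dense}
Let $X$ be continuous, $\CC=\rr^d$, and suppose that case (b) of Lemma \ref{l:verify} holds. If $X$ does not have conditionally independent increments, then the step functions $\theta$ for which $\pi^\theta$ is not optimal are dense among all step functions in the supremum norm.
\end{cor}

\begin{proof}
For a step function $\theta$, the process $X^\theta$ satisfies the same hypotheses. Apply Theorem \ref{t:main} to it, with $\Theta$ an arbitrarily small ball around $0$.
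\end{proof}

The next result shows that the hypothesis of Theorem \ref{t:scalar} is sharp for continuous prices. Related conditions for a single exponent appear in the work of Mania and Tevzadze \cite{mt03,mt08}.

\begin{cor}\label{c:sharp}
Let $X$ be continuous and $\CC=\rr^d$. Suppose that $b=c\lambda$ for a predictable $\lambda$ with $\kappa:=\int_0^T\lambda_t^\top c_t\lambda_tdt<\infty$ a.s. Then the following are equivalent.
\begin{enumerate}
\item $\sigma(\kappa)$ is neutral.
\item The myopic portfolio $\lambda/p$ is optimal for every $p\in(0,\infty)\setminus\{1\}$.
\item It is optimal for every $p$ in some nonempty open subinterval of $(1,\infty)$.
\end{enumerate}
\end{cor}

\begin{proof}
Since $\Gamma_T=\kappa/(2p)$, Theorem \ref{t:scalar} gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial. Assume 3 and fix $p$ in the interval. For $p>1$ and $\theta=\theta'=0$, Steps 1--3 above need only the optimality of $\pi'=\lambda/p$, and not Assumption \ref{a:well}. They yield $\Phi(\zeta)=(\zeta-\pi')^\top a\le0$ for all rational $\zeta$, so $a=0$. As at the end of Step 4, $N^0$ is a local martingale orthogonal to $X$, and it is bounded. By Lemma \ref{l:orth}, $N^0M$ is a martingale for every $M\in\M$. Thus $N_T^0=\exp((1-p)\kappa/(2p))$ is neutral. Letting $p$ vary, the Laplace transform argument of Step 6 gives 1.
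\end{proof}

\section{Examples}

In this section $d=1$ and $\CC=\rr$.

\subsection*{Rough volatility}

Let $\mathbf F$ be generated by two Brownian motions $B,B'$ with constant correlation $\varrho$. In the spirit of \cite{bfg}, let
$$dX_t=\sigma_t(\ell\,dt+dB_t),\qquad\log\sigma_t=f(t)+\int_0^t(t-s)^{\alpha-1/2}dB'_s,$$
with $\ell\in\rr$, $\alpha\in(0,1)$ and a continuous function $f$. Here $\Gamma_T=\ell^2T/(2p)$ is deterministic, so the myopic portfolio $\ell/(p\sigma)$ is optimal for every $\varrho$. This much is classical.

If $\K$ is neutral, then $B$ is a $\mathbf G$-Brownian motion and hence independent of $\sigma$. The covariance of $B_T$ and $\log\sigma_T$ is $\varrho T^{\alpha+1/2}/(\alpha+1/2)$, so this forces $\varrho=0$. Conversely, $\K$ is neutral for $\varrho=0$. Now let $p>1$. Case (b) of Lemma \ref{l:verify} applies because $\sigma$ is positive and continuous. For $\varrho=0$, the myopic portfolio is therefore optimal for every step function $\theta$. For $\varrho\ne0$, it is not optimal for a dense set of step functions, by Corollary \ref{c:dense}. No solution of the non-Markovian control problem is needed for this conclusion.

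\subsection*{Barndorff-Nielsen and Shephard (2001) with leverage}

In the model of \cite{bns}, the variance solves $dy_t=-\beta y_{t-}dt+dz_t$ with $\beta,y_0>0$. Here $z$ is a subordinator with nonzero L\'evy measure, independent of the Brownian motion driving $X$, and these two processes generate $\mathbf F$. We have $c=y_-$, the drift $b$ is affine in $y_-$, and $\Delta X=e^{\varrho\Delta z}-1$. Since $y\ge y_0e^{-\beta T}$, case (b) of Lemma \ref{l:verify} applies for $p>1$.

For $\varrho=0$ the increments are conditionally independent, as observed in \cite{kmk}. For $\varrho\neq0$ they are not. Indeed, the jump times of $y$ are $\K$-measurable and hence $\mathbf G$-predictable, whereas a semimartingale with absolutely continuous characteristics does not jump at predictable times. So for each $p>1$, the myopic portfolio is optimal for all step functions $\theta$ if and only if $\varrho=0$.

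\subsection*{Time-changed L\'evy models with feedback}

The time-changed L\'evy models in \cite{kmk} have a clock that is independent of the L\'evy process. Theorem \ref{t:scalar} allows the clock to react to past returns.

Let $B$ be a nondeterministic L\'evy process with $\Delta B>-1$ and triplet $(b^B,c^B,K^B)$. Suppose that its local utility attains a finite maximum $\gamma^B$ at $\pi\in\rr$. Let $\chi$ be a $\{-1,1\}$-valued function of $B_2$ that is not a.s.\ constant, and let $\epsilon$ be a fair random sign independent of $B$. On $[0,5]$ define
$$y=2+\epsilon\,(1_{(1,2]}-1_{(2,3]})+\epsilon\chi\,(1_{(3,4]}-1_{(4,5]}),\qquad\Lambda_t=\int_0^ty_sds,\qquad X_t=B_{\Lambda_t}.$$
Let $\mathbf F$ be generated by $X$ and $\epsilon1_{[1,5]}$. Since $X_1=B_2$, the process $y$ is predictable.

Let $\zeta$ be either $\epsilon$ or $\epsilon\chi$. In both cases $\zeta$ is independent of $B$, so $B$ is a L\'evy process in its natural filtration enlarged by $\zeta$. Each $\Lambda_t$ is a stopping time there: it is deterministic for $t\le1$, and for $t\geq1$ it is at least $2$ and known at time $2$. In the time-changed filtration, which contains $\mathbf F$ and $\sigma(\zeta)$, the process $X$ has local characteristics $(yb^B,yc^B,yK^B)$. These are $\mathbf F$-predictable, so $\sigma(\zeta)$ is neutral.

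Now $\Gamma_T=\gamma^B\Lambda_T$ is a function of $\epsilon$ if $T\le3$, and of $\epsilon\chi$ if $3\le T\le5$. By Theorem \ref{t:scalar}, the constant portfolio $\pi$ is optimal for \emph{every} horizon $T\le5$. If $B$ is a Brownian motion with drift, this argument applies to every $p$.

Nevertheless, $X$ does not have conditionally independent increments on $[0,5]$. Otherwise it would be a $\mathbf G$-L\'evy process on $[0,1]$, and $X_1$ would be independent of $\K$. But $\chi$ is both $\K$-measurable and a nonconstant function of $X_1$. Thus Theorem \ref{t:scalar} is strictly more general than \cite[Theorem 3.1]{kmk}. Moreover, the changes of the drift in Theorem \ref{t:main} cannot be replaced by changes of the horizon and of the risk aversion.

\appendix
\section{Appendix}

The first lemma is a conditional form of a classical type of criterion (cf.\ \cite{lm}). We include a short proof. It applies to any filtration and measure under which $X$ has local characteristics.

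\begin{lemma}\label{l:ui}
Let $Z=\E(H\sint X^c+(W-1)*(\mu-\nu))$ with $W>0$, and put $k=H^\top cH+\int(\sqrt W-1)^2dK$. If $\int_0^Tk_tdt\le\xi$ for a finite $\F_0$-measurable $\xi$, then $Z$ is a martingale.
\end{lemma}

\begin{proof}
It suffices to show $E(Z_T)=1$. By working on the sets $\{\xi\le n\}$, we may assume that $\xi$ is constant. For $r\in[1/2,1)$ let
$$k^{(r)}=\frac{r(1-r)}2H^\top cH+\int(1-r+rW-W^r)dK.$$
The integrand is concave in $r$ and vanishes at $r=0$ and $r=1$. So it lies between $0$ and $(\sqrt W-1)^2$. Hence $0\le k^{(r)}\le k$, and $k^{(r)}\to0$ as $r\uparrow1$. By It\^o's formula, $Z^r+\int_0^\cdot Z_{t-}^rk^{(r)}_tdt$ is a local martingale. Since $Z^r$ is of class (D),
$$1-E(Z_T^r)=E\Big(\int_0^TZ_{t-}^rk_t^{(r)}dt\Big).$$
Integration by parts and localization give $E(\int_0^TZ_{t-}k_tdt)\le\xi$. As $Z^r\le1+Z$, we may let $r\uparrow1$ on both sides by dominated convergence.
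\end{proof}

The second lemma says that the maximal local utility of a single investor, viewed as a function of the drift, determines the whole triplet. Let $\Theta$ be an open convex neighbourhood of $0$. Denote by $\mathscr T$ the set of L\'evy triplets for which $\gamma$ is finite on $\Theta$ and $g(\eta)+\theta^\top\eta$ has a maximizer in $\A^\circ$ for some $\theta\in\Theta$.

\begin{lemma}\label{l:ident}
Let $(b,c,K)\in\mathscr T$, and let $(\til b,\til c,\til K)$ be a L\'evy triplet such that $\til\gamma-\gamma$ is a finite constant on $\Theta$. Then the two triplets coincide. Moreover, on $\mathscr T$ the triplet is a Borel function of $(\gamma(\theta)-\gamma(0))_{\theta\in\Theta\cap\mathbb Q^d}$.
\end{lemma}

\begin{proof}
For $\eta\in\A^\circ$ put $z(x)=x/(1+\eta^\top x)$. By \eqref{e:interior}, we have $|z(x)|\le C(|x|\wedge1)$ and $(1+\eta^\top x)^{1-p}\le C(1+|x|)^{1-p}$ for $K$-almost all $x$, locally uniformly in $\eta$. Also $\int_{\{|x|>1\}}|x|^{1-p}K(dx)<\infty$, since $\gamma(0)<\infty$. Thus $g$ is smooth on $\A^\circ$. Its derivative of order $k\ge2$ in direction $e$ is
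\begin{equation}\label{e:deriv}
\partial_e^kg(\eta)=-p\,e^\top ce\,1_{\{k=2\}}+U^{(k)}(0)\int(e^\top z(x))^k(1+\eta^\top x)^{1-p}K(dx),
\end{equation}
where $U^{(k)}(0)=(-p)(-p-1)\cdots(-p-k+2)\ne0$.

The set $O=\{\eta\in\A^\circ:-\nabla g(\eta)\in\Theta\}$ is open and nonempty. For $\eta\in O$ and $\theta=-\nabla g(\eta)$, we have $\eta\in\partial\gamma(\theta)=\partial\til\gamma(\theta)$. By Lemma \ref{l:local}(3), $\eta\in\til\A$ and $\til g(\eta)-g(\eta)=\til\gamma(\theta)-\gamma(\theta)$. So $O\subset\til\A^\circ$, and $\til g-g$ is constant on $O$.

Fix $\eta\in O$. Consider the images under $z$ of the measures
$$|z(x)|^4(1+\eta^\top x)^{1-p}K(dx)\quad\text{and}\quad|z(x)|^4(1+\eta^\top x)^{1-p}\til K(dx).$$
They are finite and have compact support. By \eqref{e:deriv} for $k\ge4$ and polarization, they have the same moments, so they coincide. The map $z$ is injective on $\{1+\eta^\top x>0\}$ and vanishes only at $0$. Hence $K=\til K$. The second derivatives now give $c=\til c$, and the first derivatives give $b=\til b$.

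Finally, identify $K$ with the finite measure $(|x|^2\wedge1)K(dx)$, so that the triplets form a standard Borel space. The subset $\mathscr T$ is Borel, because it is described by the finiteness of $\gamma$ at the rational points of $\Theta$ and the existence of a rational point in $O$. The map from $\mathscr T$ to $(\gamma(\theta)-\gamma(0))_{\theta\in\Theta\cap\mathbb Q^d}$ is Borel by Lemma \ref{l:local}(1), and we have shown it to be injective. Its inverse is Borel by the Lusin--Souslin theorem \cite[Corollary 15.2]{kechris}.
\end{proof}

\end{document}
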